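\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Agt}{\mathrm{Agt}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Win}{\mathrm{Win}}
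\newcommand{\eps}{\varepsilon}

\title{Computing approximate Nash equilibria in concurrent\\
stochastic $\omega$-regular games with invisible actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite multi-player concurrent stochastic games with rational
transition probabilities and $\omega$-regular payoffs. Strategies are
randomised and have unrestricted memory, but they depend only on the visited
states, not on the actions. Whether such a game has a Nash equilibrium is known
to be undecidable. We prove that the approximate problem can be solved in all
these games: the infimum of the $\eps$ for which some $\eps$-Nash equilibrium
has payoffs within $\eps$ of prescribed bounds can be computed to any precision,
together with a strategy profile that achieves it to that precision. The proof
extends the suspect game of Bouyer, Brenguier, Markey and Ummels to randomised
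strategies and stochastic transitions, replacing the set of suspects with a
vector of real budgets. We approximate the winning region of this infinite game
from inside and from outside by semi-algebraic sets, and show by a second-order
contact argument that the gap between the two closes. We obtain no bound on the
running time.
\end{abstract}

\section{Introduction}

Concurrent games on graphs model systems whose components act simultaneously,
each with its own objective. A central task in their analysis is to find a Nash
equilibrium whose payoffs satisfy given constraints. In a distributed system, a
component often sees how the state evolves without seeing what the others did.
A deviation may then be noticed although its author is unknown, and the response
to it has to deter several players at once.

Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15} solved this problem for pure
strategies in deterministic games. Their \emph{suspect game} is a two-player
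turn-based game that records which players could have caused the observed
history. In their conclusion they point to randomised strategies and stochastic
transitions as the main case left open. They note that a set of suspects is
then hard even to define, and they ask for subclasses of stochastic games in
which randomised equilibria can be synthesised.

Some concession is necessary, because the exact problem is
undecidable~\cite{UW11,UW11a}, already for three players and deterministic
transitions~\cite{BMS14}. We show that it is enough to concede an arbitrarily
small error. No restriction on the finite arena, the number of players or the
memory of the strategies is needed.

\subsection*{Our contributions}

Call the \emph{defect} of a strategy profile the least $\eps$ such that no
player gains more than $\eps$ by deviating and every payoff is within $\eps$ of
its prescribed interval. Our main result, Theorem~\ref{thm:main}, concerns
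finite concurrent stochastic games with rational probabilities,
$\omega$-regular payoffs and state-based strategies. It says that the infimum
of the defect is a computable real number, and that a profile of nearly optimal
defect can be synthesised. The same holds for pure strategies, for visible
actions or public signals, and for deviations by coalitions
(Section~\ref{sec:appl}). Table~\ref{tab} places the result among earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
\hline
Finite games & Strategies & Constrained equilibria\\
\hline
deterministic, $\omega$-regular & pure & decidable \cite{BBMU15}\\
deterministic, terminal rewards & randomised & undecidable \cite{UW11a,BMS14}\\
stochastic, turn-based & pure or randomised & undecidable \cite{UW11}\\
stochastic, stopping, terminal rewards & randomised & approximable \cite{BHT26}\\
stochastic, $\omega$-regular & pure or randomised &
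  approximable (Sect.~\ref{sec:appl})\\
\hline
\end{tabular}
\caption{Summary of results for strategies with unrestricted memory}\label{tab}
\end{table}

In Section~\ref{sec:suspect} we define a \emph{quantitative suspect game}. Each
possible deviator has a budget in $\R_+$, which bounds what she may still
obtain, and she stops being a suspect when it reaches~$1$. The game describes
equilibria up to an arbitrarily small error, for all Borel payoffs.

The main work is to solve this game. Budgets may change by arbitrarily small
amounts for infinitely many rounds, so rounding them to a grid accumulates an
uncontrolled error. Enumerating finite-memory profiles does not work either,
since nearly optimal strategies in concurrent B\"uchi games may need infinite
memory~\cite{AH00}. In Section~\ref{sec:algo} we introduce \emph{local games},
which confine the budgets to a box and remember only the value of one quadratic
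polynomial. They can be solved exactly in the first-order theory of the reals,
and they yield inner and outer approximations of the winning region. In
Section~\ref{sec:term} we prove that the iteration of these approximations
terminates. If a gap remained in the limit, we could move the outer set until it
touches the boundary of the inner one, at a place where a quadric passes between
them. One of the two local games for that quadric would then improve one of the
two sets.

\subsection*{Example}

Players $A$ and $B$ each choose to comply or to cheat. If both comply, the play
ends and pays $1/3$ to each. Otherwise it moves to a red or to a blue state.
Red has probability $2/3$ if only $A$ cheats, $1/3$ if only $B$ cheats, and
$1/2$ if both do. In either state an indifferent third player ends the play
with payoffs $(0,1)$ or $(1,0)$.

Both $A$ and $B$ can cause either colour, and from neither colour can both be
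held below~$1/2$. Compliance is nevertheless an equilibrium: choose $(0,1)$ in
red and $(1,0)$ in blue, so that a cheater expects~$1/3$. Sets of suspects are
therefore too coarse. Punishing each deviator separately, as one does with
visible actions, is too optimistic. Whatever the third player does, the two
cheating payoffs add up to at least~$2/3$, so compliance could not be enforced
if it paid~$1/4$. In the quantitative suspect game, the equilibrium corresponds
to turning the budget $(1/3,1/3)$ into $(0,1)$ in red and into $(1,0)$ in blue.

\subsection*{Related work}

The closest result is due to Brice, Henzinger and Thejaswini~\cite{BHT26}. They
decide the approximate constrained existence problem in concurrent
\emph{stopping} games, where every profile reaches a terminal state almost
surely. That hypothesis makes infinite plays irrelevant, and infinite plays are
the source of the difficulty here. For stationary strategies,
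see~\cite{UW11,ABCT25}. Yin~\cite{Yin26} recently proved that $\eps$-equilibria
exist in stochastic games with Borel payoffs and observed actions. His argument
uses the identification of a deviator from the actions~\cite{AGHSS}, and his
theorem does not concern payoff constraints or computation.

Our algorithm applies more generally when one strategy has to meet several
bounds, each against its own adversary. Two special cases of this problem were
known to be approximable: turn-based stochastic games with several reachability
objectives~\cite{ACKWW20}, and multiple-environment Markov decision processes
with a parity objective~\cite{CDRS25}. The first of these papers also iterates
inner and outer approximations.

Several tools are borrowed. Vectors of promised payoffs under public monitoring
go back to Abreu, Pearce and Stacchetti~\cite{APS90}. With a single budget, the
quantitative suspect game is essentially the auxiliary game of
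Martin~\cite{Mar98}, and Theorem~\ref{thm:correct} is his argument applied to
each coordinate. Nested fixed points for parity games are due to Emerson and
Jutla~\cite{EJ91}, and de Alfaro and Majumdar~\cite{AM04} evaluate such fixed
points in the theory of the reals. The perturbation in
Section~\ref{sec:contact} is modelled on Jensen's maximum principle for
viscosity solutions~\cite{Jen88,CIL92}. The new ingredients are the local games
and the proof that they suffice.

\section{Definitions}

\subsection{General definitions}

\paragraph{Vectors.}
For $u,v\in\R^k$, the relations $u\le v$ and $u<v$ are required to hold in every
coordinate, and $u\wedge v$ is the coordinatewise minimum. We write $\one$ for
$(1,\dots,1)$, $|v|$ for the Euclidean norm, $\dist$ for the Euclidean distance,
and $|v|_\infty$ for the maximum norm. We let $\R_+=[0,\infty)$. A \emph{box} is
a product of compact intervals.

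\paragraph{Words.}
Over a finite set $S$, a \emph{history} is a word $h\in S^+$, with last letter
$\last(h)$. A \emph{play} is a word $\pi\in S^\omega$. Its prefixes are written
$\pi_{\le n}$, and $\Inf(\pi)$ is the set of letters that occur infinitely often
in it.

\paragraph{Semi-algebraic sets.}
A set is \emph{semi-algebraic} if it is defined by a first-order formula over
$(\R,+,\times,\le)$ with rational constants, and it is represented by such a
formula. We use the following facts, which also hold with real algebraic
constants~\cite{BPR06}. The truth of a sentence is decidable. From a nonempty
semi-algebraic set one can compute a point with algebraic coordinates. A
semi-algebraic subset of $\R$ that contains no nontrivial interval is finite.

\subsection{Concurrent games}

\begin{definition}
A \emph{concurrent stochastic game} is a tuple
$\calG=\langle S,\Agt,\Act,\Mov,\Tab,(f_A)_{A\in\Agt}\rangle$, where $S$, $\Agt$
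and $\Act$ are finite nonempty sets of states, players and actions, and
\begin{itemize}[nosep]
\item $\Mov(s,A)\subseteq\Act$ is the nonempty set of actions of $A$ in~$s$;
\item $\Tab$ maps a state and a tuple of actions, one per player, to a rational
  probability distribution on~$S$;
\item $f_A\colon S^\omega\to[0,1]$ is the Borel payoff function of~$A$.
\end{itemize}
The game is \emph{$\omega$-regular} if each $f_A$ takes finitely many values,
all rational, and the plays of each value are given by a deterministic Muller
automaton over~$S$.
\end{definition}

This covers reachability, safety, B\"uchi, parity, Rabin and Streett objectives,
as well as terminal rewards. It also covers any rational utility attached to the
set of objectives that a play satisfies among finitely many.

A \emph{strategy} $\sigma_A$ maps each history $h$ to a probability distribution
on $\Mov(\last(h),A)$. As in~\cite{BBMU15}, histories contain no actions. A
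\emph{profile} $\sigma$ has one strategy per player, and the players randomise
independently. We fix an initial state $s_0$ and write $\pay_A(\sigma)$ for the
expectation of $f_A$ under $\sigma$ from~$s_0$.

\subsection{Nash equilibria and the problem we solve}

Let $\best_A(\sigma)=\sup_{\sigma'_A}\pay_A(\sigma[A\mapsto\sigma'_A])$. The
profile $\sigma$ is an \emph{$\eps$-Nash equilibrium} if
$\best_A(\sigma)\le\pay_A(\sigma)+\eps$ for all~$A$, and a \emph{Nash
equilibrium} if this holds with $\eps=0$. Given rational bounds
$\alpha_A\le\beta_A$, the \emph{defect} of $\sigma$ is
\[
\dfc(\sigma)=\max_{A\in\Agt}\ \max\bigl\{\best_A(\sigma)-\pay_A(\sigma),\
\alpha_A-\pay_A(\sigma),\ \pay_A(\sigma)-\beta_A\bigr\}.
\]
We let $\dfc^*=\inf_\sigma\dfc(\sigma)$. The unconstrained problem is the case
$\alpha_A=0$, $\beta_A=1$.

\begin{theorem}\label{thm:main}
There is an algorithm that takes an $\omega$-regular concurrent stochastic game,
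an initial state, rational bounds $(\alpha_A,\beta_A)_{A\in\Agt}$ and a rational
$\eps>0$, and returns a rational number $d$ and a profile $\sigma$ such that
\[
\dfc^*\ \le\ \dfc(\sigma)\ \le\ d\ \le\ \dfc^*+\eps .
\]
The profile is returned as a program that maps histories to distributions with
real algebraic probabilities.
\end{theorem}

\section{Preliminary results}

\subsection{Encoding equilibria as scenario systems}\label{sec:encode}

We treat the outcome of a profile and the deviations from it in the same way,
as scenarios that a single plan has to face.

\begin{definition}
A \emph{system} with $k\ge0$ scenarios consists of a finite set $S$ of states, a
nonempty semi-algebraic set $X(s)$ of \emph{moves} for each state $s$, and, for
each scenario $j\in\{1,\dots,k\}$:
\begin{itemize}[nosep]
\item a finite nonempty set of \emph{options} in each state;
\item for each state $s$, move $x\in X(s)$ and option $a$, a distribution
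  $P_j(\cdot\mid s,x,a)$ on $S$, polynomial in $x$ with rational coefficients;
\item a Borel function $f_j\colon S^\omega\to[0,1]$.
\end{itemize}
It is a \emph{Muller system} if each $f_j(\pi)$ is a rational number that depends
only on $\Inf(\pi)$.
\end{definition}

A \emph{plan} $\sigma$ maps each history $h$ to a move in $X(\last(h))$. A
\emph{response} in scenario $j$ maps each history to a distribution on the
options in its last state. A plan, a response and an initial state $s$ determine
through $P_j$ a probability measure on plays. Let $\val_j(\sigma,s)$ be the
supremum, over all responses, of the expectation of~$f_j$. These numbers form a
vector $\val(\sigma,s)\in[0,1]^k$.

\begin{proposition}\label{prop:encode}
From an $\omega$-regular game and payoff bounds one can construct a Muller
system, a state $s_0$ and a nondecreasing semi-algebraic function
$\Gamma\colon\R^k\to\R$ with the following properties. Profiles and plans
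translate effectively into each other, with
$\dfc(\sigma)=\Gamma(\val(\sigma,s_0))$. Moreover
$\Gamma(v+r\one)\le\Gamma(v)+2r$ for all $r\ge0$.
\end{proposition}

\begin{proof}
First take the product of the game with the automata that define the payoffs.
They are deterministic and read states, so each history lifts to exactly one
history of the product. The other histories of the product have probability
zero under every profile. Strategies therefore translate in both directions,
and we may assume that each $f_A(\pi)$ depends only on $\Inf(\pi)$.

Let $X(s)$ be the set of tuples $x$ that contain one distribution on $\Mov(s,A)$
for each~$A$. Plans are then profiles. Each player $A$ has three scenarios. In
$(A,\mathrm{dev})$, the options are the actions of $A$, the other players act
according to $x$, and the payoff is~$f_A$. In $(A,+)$ and $(A,-)$ there is a
single option, all players act according to $x$, and the payoffs are $f_A$ and
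$1-f_A$. The three values are $\best_A(\sigma)$, $\pay_A(\sigma)$ and
$1-\pay_A(\sigma)$. It remains to put
\[
\Gamma(v)=\max_{A}\ \max\{v_{A,\mathrm{dev}}+v_{A,-}-1,\ \alpha_A-1+v_{A,-},\
v_{A,+}-\beta_A\}.\qedhere
\]
\end{proof}

\subsection{Distance functions}

A function $g$ has an \emph{expansion} at $m$ if $g(m+x)=T(x)+o(|x|^2)$ for some
polynomial $T$ of degree at most~$2$. We use three classical facts about
Lebesgue measure~\cite{EG92}. A concave function on $\R^k$ has an expansion at
almost every point (Alexandrov's theorem). Almost every point of a measurable
set is a density point of it. A Lipschitz map from a subset of $\R^n$ to $\R^n$
sends null sets to null sets.

\begin{lemma}\label{lem:generic}
Let $(F(s))_{s\in S}$ be finitely many nonempty closed subsets of $\R^k$, and
let $h_s=\dist(\cdot,F(s))^2$. For almost every $m$, all the $h_s$ have an
expansion at $m$, and any two that have the same value at $m$ have the same
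expansion.
\end{lemma}

\begin{proof}
The function $h_s(m)-|m|^2=\inf_{y\in F(s)}(|y|^2-2m\cdot y)$ is concave, which
gives the first claim. Let $m$ be a density point of $\{h_s=h_t\}$ at which both
expansions exist, and let $T$ be their difference. Every unit vector is a limit
of vectors $x_n/|x_n|$ with $x_n\to0$ and $h_s(m+x_n)=h_t(m+x_n)$, hence with
$T(x_n)=o(|x_n|^2)$. Dividing by $|x_n|$ shows that the linear part of $T$ is
zero. Dividing by $|x_n|^2$ then shows that its quadratic part is zero.
\end{proof}

\section{The quantitative suspect game}\label{sec:suspect}

In this section the system is fixed and its payoffs are arbitrary Borel
functions with values in $[0,1]$.

\subsection{Construction of the game}

\begin{definition}
A \emph{bet} at $s$ is a map $\Delta\colon S\to\R^k$ for which there is a move
$x\in X(s)$ such that
\[
\sum_{t\in S}P_j(t\mid s,x,a)\,\Delta_j(t)\le0
\qquad\text{for every scenario $j$ and every option $a$ of $j$.}
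\]
\end{definition}

The bets at $s$ form a semi-algebraic set. A map that lies below a bet is a bet.
The property on which Section~\ref{sec:term} relies is that \emph{each coordinate
can be rescaled separately}: if $\Delta$ is a bet and $M$ is a diagonal matrix
with positive diagonal, then $t\mapsto M\Delta(t)$ is a bet.

The \emph{quantitative suspect game} is played by Eve and Adam on configurations
$(s,v)\in S\times\R_+^k$. We call $v$ the \emph{budget}. Eve chooses a bet
$\Delta$ at $s$ such that $v+\Delta(t)\ge0$ for all~$t$. Adam chooses any state
$t$, and the game continues from $(t,v+\Delta(t))$. Eve wins if, for every~$j$,
the limit superior of the $j$-th budget is at least $f_j(\pi)$, where $\pi$ is
the sequence of states. Let $W(s)$ be the set of budgets from which she has a
winning strategy in~$s$.

It is convenient to describe her strategies by the budgets they produce. A
\emph{certificate} from $s$ is a pair $(\sigma,Y)$, where $\sigma$ is a plan and
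$Y$ maps the histories starting in $s$ to $\R_+^k$, such that for every~$j$:
\begin{enumerate}[label=(C\arabic*),nosep]
\item $\sum_t P_j(t\mid\last(h),\sigma(h),a)\,Y_j(ht)\le Y_j(h)$ for all
  histories $h$ from $s$ and all options~$a$;
\item $\limsup_n Y_j(\pi_{\le n})\ge f_j(\pi)$ for every play $\pi$ from~$s$.
\end{enumerate}
Then $v\in W(s)$ if and only if some certificate from $s$ has $Y(s)\le v$.

\begin{remark}
Take a deterministic game with Boolean objectives, pure moves, and one deviation
scenario for each player who must be kept losing. Let the budgets be $0$
or~$1$. A zero budget has to stay zero at the successors that its player can
cause, and may be raised to $1$ at the others. The zero coordinates are thus the
suspects of~\cite{BBMU15}, and (C2) says that a player who remains a suspect
forever loses.
\end{remark}

\subsection{Correctness of the construction}

\begin{theorem}\label{thm:correct}
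Let $\sigma$ be a plan and $s$ a state.
\begin{enumerate}[label=(\alph*),nosep]
\item If $(\sigma,Y)$ is a certificate from $s$, then $\val(\sigma,s)\le Y(s)$.
\item If $\val(\sigma,s)<v$, then there is a certificate $(\sigma,Y)$ from $s$
  with $Y(s)\le v$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under any response in scenario $j$, the process $Y_j(\pi_{\le n})$ is a
nonnegative supermartingale. It converges almost surely, to a limit of
expectation at most $Y_j(s)$. By (C2) this limit is at least~$f_j$.

(b) As $\sigma$ is fixed, we may treat each scenario separately. We drop the
index $j$ and write $P(t\mid h,a)$ for $P_j(t\mid\last(h),\sigma(h),a)$. Choose a
rational $w$ with $\val(\sigma,s)<w\le v$. If $w\ge1$, take $Y=1$.

Otherwise consider the following game, from~\cite{Mar98}. Its positions are
pairs $(h,y)$ with $y\in[0,1)$ rational, starting with $(s,w)$. Player~I offers
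$r\in(\mathbb Q\cap[0,1])^S$ such that $\sum_tP(t\mid h,a)r(t)\le y$ for
all~$a$. Player~II answers with a state $t$ such that $r(t)<1$, and the new
position is $(ht,r(t))$. Both players can always move. Player~I wins if the
limit superior of the second components is at least~$f$. The moves are countable
and the winning set is Borel, so one player has a winning
strategy~\cite{Mar75}.

If it is Player~I, her offers define $Y$, with $Y=1$ on all extensions of a
history at which she offered~$1$. Conditions (C1) and (C2) hold.

Suppose it is Player~II, and fix $0<\theta<w-\val(\sigma,s)$. We define a
response and a function $z$ on histories. Some histories $h$ are \emph{live},
and come with a finite run of the auxiliary game that follows II's strategy and
ends in $(h,z(h))$. The history $s$ is live, with $z(s)=w$. At a live history
$h$ of length $n$, let $u(t)$ be the supremum of $r(t)$ over the offers $r$ that
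II answers with $t$, and let $u(t)=0$ if there is no such offer.

Some option $a$ satisfies $\sum_tP(t\mid h,a)u(t)\ge z(h)$. Otherwise there
would be a legal offer $r$ such that $r(t)>u(t)$ or $r(t)=1$ for every~$t$, and
II's answer to it would contradict the definition of~$u$. The response plays
this option at~$h$. If $t$ is the answer to some offer, choose such an offer
with $r(t)\ge u(t)-\theta2^{-n}$, extend the run by $r$ and $t$, and make $ht$
live. If not, put $z=0$ on $ht$ and on all its extensions, where the response is
arbitrary.

Under this response, the expectation of $z(\pi_{\le n})$ is at least $w-\theta$
for all~$n$. On every play $\limsup_n z(\pi_{\le n})\le f(\pi)$, either because
II wins or because $z$ is eventually zero. By Fatou's lemma applied to $1-z$,
the expectation of $f$ is at least $w-\theta>\val(\sigma,s)$, a contradiction.
\end{proof}

\section{Approximating the winning region}\label{sec:algo}

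From now on the system is a Muller system. Its payoffs do not depend on finite
prefixes, so every certificate satisfies $Y(h)\in W(\last(h))$ for all~$h$.

A \emph{region} is a family $U=(U(s))_{s\in S}$ of nonempty upward-closed subsets
of $\R_+^k$ such that $v\in U(s)$ implies $v\wedge\one\in U(s)$. Inclusions and
translations of regions are taken state by state. The family $W$ is a region:
the constant $Y=\one$ gives a certificate, and if $(\sigma,Y)$ is a certificate
then so is $(\sigma,Y\wedge\one)$. A semi-algebraic region $E\subseteq W$ is
\emph{effective} if, from a state $s$ and an algebraic point $v\in E(s)$, one can
construct a program that computes a certificate from $s$, with algebraic moves
and budgets and with $Y(s)\le v$.

This section and the next one prove the following result.

\begin{theorem}\label{thm:region}
Given a Muller system and a rational $\eps>0$, one can compute an effective
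semi-algebraic region $E$ such that $W+\eps\one\subseteq E\subseteq W$.
\end{theorem}

\subsection{Local games}

Let $U$ be a region, $B\subseteq\R^k$ a box and $Q$ a real polynomial of degree at
most~$2$. We define two games on configurations $(s,v)\in S\times B$. In both,
each round starts with a \emph{jump}, so that the past budget matters only
through the number $Q(v)$.

\begin{definition}
In the \emph{pessimistic game} $\calL^-(U,B,Q)$, defined when
$B\subseteq\R_+^k$, a round from $(s,v)$ is played as follows.
\begin{itemize}[nosep]
\item Adam jumps to any $v'\in B$ with $Q(v')\ge Q(v)$.
\item Eve chooses a bet $\Delta$ at $s$, and Adam chooses a state~$t$. Let
  $u=v'+\Delta(t)$.
\item If $u\in U(t)$, Eve wins. Otherwise she loses if $u\notin B$, and the game
  continues from $(t,u)$ if $u\in B$.
\end{itemize}
Eve wins an infinite play if its payoff vector is at most the lower corner
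of~$B$.

In the \emph{optimistic game} $\calL^+(U,B,Q)$, a round from $(s,v)$ is played as
follows.
\begin{itemize}[nosep]
\item Eve jumps to any $v'\in B$ with $Q(v')\le Q(v)$.
\item Eve chooses a bet $\Delta$ at $s$, and Adam chooses a state~$t$. Let
  $u=v'+\Delta(t)$.
\item If $u\notin U(t)$, Eve loses. Otherwise she wins if $u\notin B$, and the
  game continues from $(t,u)$ if $u\in B$.
\end{itemize}
Eve wins an infinite play if its payoff vector is at most the upper corner
of~$B$.
\end{definition}

\begin{lemma}\label{lem:sound}
Let $E\subseteq W\subseteq Z$ be regions and let $v\in B$.
\begin{enumerate}[label=(\alph*),nosep]
\item If Eve wins $\calL^-(E,B,Q)$ from $(s,v)$, then $v\in W(s)$.
\item If $v\in W(s)$, then Eve wins $\calL^+(Z,B,Q)$ from $(s,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the suspect game, Eve follows her local strategy as if Adam always chose
$v'=v$. If the play enters $E$, she switches to a winning strategy from there. If
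it never does, the budget stays in $B$, hence above the lower corner of $B$,
which is above the payoff vector.

(b) Eve always chooses $v'=v$ and follows a winning strategy of the suspect game.
The play stays in $W\subseteq Z$. If it also stays in $B$ forever, then (C2) bounds
the payoff vector by the upper corner of~$B$.
\end{proof}

\subsection{Solving the local games}

\begin{lemma}\label{lem:local}
Let $U$ be a semi-algebraic region.
\begin{enumerate}[label=(\alph*),nosep]
\item For each of the two games $\calL^\pm(U,B,Q)$ and each state $s$, the set of
  triples $(v,B,Q)$ such that Eve wins from $(s,v)$ is semi-algebraic, and a
  formula for it can be computed.
\item If $v,B,Q$ are algebraic and Eve wins $\calL^-(U,B,Q)$ from $(s,v)$, one can
  construct a program that chooses algebraic bets and wins whenever Adam always
  chooses $v'=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many payoff vectors. The condition on infinite plays is
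therefore one of finitely many Muller conditions, selected by a semi-algebraic
condition on~$B$. Fix one, and take the product of $S$ with a deterministic
parity automaton for it. Number the resulting \emph{control states} $1,\dots,N$
by increasing priority, and call those of even priority \emph{good}. Eve wins an
infinite play when the least control state visited infinitely often is good.

A \emph{cut} is a set $X\subseteq B$ such that $v\in X$, $v'\in B$ and
$Q(v')\ge Q(v)$ imply $v'\in X$. Cuts form a complete chain under inclusion. Each
has the form $\{v\in B\mid Q(v)\ge e\}$ or $\{v\in B\mid Q(v)>e\}$, with a
\emph{threshold} $e$ in the interval $Q(B)$. So a cut is coded by one real number
and one bit.

For $1\le i\le N+1$ and cuts $\bar X=(X_1,\dots,X_{i-1})$, let $\calL_i(\bar X)$ be
the local game with one more stopping rule. When a round would continue in
$(l,u)$ with $l<i$, the game ends and Eve wins if and only if $u\in X_l$. Let
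$\Win_{i,l}(\bar X)$ be the set of budgets from which she wins this game when it
starts in control state~$l$. This set is a cut, because the first round starts
with a jump: a larger value of $Q$ gives Adam fewer jumps in $\calL^-$, and gives
Eve more jumps in~$\calL^+$.

\smallskip
(a) We show by downward induction on $i$ that $\Win_{i,l}(\bar X)$ is first-order
definable from $B$, $Q$ and the codes of~$\bar X$. The case $i=1$ is the claim. The
game $\calL_{N+1}(\bar X)$ lasts one round, and its rules are first-order.

For the inductive step, put $\Phi(X)=\Win_{i+1,i}(\bar X,X)$. This is a monotone
definable map on cuts. Let $X^*$ be its greatest fixed point if $i$ is good, and
its least fixed point otherwise. It is definable, by quantifying over codes of
cuts. We claim that $X^*$ equals $V=\Win_{i,i}(\bar X)$. Since the parity condition
ignores prefixes, $\Win_{i,l}(\bar X)=\Win_{i+1,l}(\bar X,V)$ for every~$l$. So the
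claim completes the step, and we also see that $V$ is a fixed point of~$\Phi$.

If $i$ is good, then $V\subseteq X^*$. Conversely, from $X^*$ Eve restarts a winning
strategy of $\calL_{i+1}(\bar X,X^*)$ at each visit to~$i$. Either the last segment
of the play is winning, or $i$ is the least control state visited infinitely
often. She wins in both cases.

If $i$ is not good, then $X^*\subseteq V$. Conversely, from a budget outside
$X^*=\Phi(X^*)$, every strategy of Eve has an outcome that is lost without returning
to $i$, or that returns to $i$ outside~$X^*$. Repeating this argument gives a lost
outcome, since a play that returns to $i$ infinitely often is lost.

\smallskip
(b) We follow the same induction, with algebraic thresholds. In $\calL_{N+1}$, Eve
picks an algebraic point of a nonempty semi-algebraic set. In the inductive step,
she plays in $\calL_{i+1}(\bar X,X^*)$ until the first visit to~$i$. If $i$ is good,
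the restarting strategy above is computable. If it is not, we need computable
ranks.

Every cut $X\subsetneq X^*$ satisfies $X\subsetneq\Phi(X)\subseteq X^*$. Call a cut
$X\subseteq X^*$ a \emph{limit} if $\Phi(X')\subsetneq X$ for all cuts $X'\subsetneq X$.
The empty cut is a limit. For a limit $X$, the iterates $\Phi^n(X)$ either reach
$X^*$, or increase strictly and have a limit as their union. Any limit larger than
$X$ strictly contains all these iterates. Each threshold belongs to at most two
cuts, so no limit has a threshold slightly below that of~$X$. The thresholds of
limits thus form a semi-algebraic set without intervals. Hence there are finitely
many limits, and they can be computed.

Given an algebraic $v\in X^*$, let $X$ be the largest limit that does not contain
$v$, and let $n$ be least such that $v\in\Phi^{n+1}(X)$. By the previous paragraph
$n$ exists, so it can be computed. From $(i,v)$, Eve plays a winning strategy of
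$\calL_{i+1}(\bar X,\Phi^n(X))$. If the play returns to $i$, it does so in
$\Phi^n(X)$, where the pair $(X,n)$ is lexicographically smaller. So $i$ is visited
finitely often, and she wins.
\end{proof}

\subsection{Algorithm}\label{sec:iteration}

The algorithm for Theorem~\ref{thm:region} is recursive in the number $k$ of
scenarios. For $k=0$, each $W(s)$ is the one-point space and any plan gives a
certificate.

Let $k\ge1$ and $\eta=\eps/3$. For each $j$, delete scenario $j$ and apply the
algorithm with precision $\eta$. This gives a region $E^{(j)}$ in dimension $k-1$.
Write $v_{-j}$ for $v$ without its $j$-th coordinate, and start from
\begin{align*}
E_0(s)&=\{v\in\R_+^k\mid v_j\ge1\text{ and }v_{-j}\in E^{(j)}(s)\text{ for some }j\},\\
Z_0(s)&=\{v\in\R_+^k\mid v_{-j}+\eta\one\in E^{(j)}(s)\text{ for all }j\}.
\end{align*}
Then repeat the following steps for $n=0,1,\dots$
\begin{enumerate}[label=(\roman*)]
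\item If $Z_n+\eps\one\subseteq E_n$, return~$E_n$.
\item Obtain $E_{n+1}(s)$ by adding to $E_n(s)$ every $v$ for which there are $B$,
  $Q$ and $v'\in B$ such that $v'\wedge\one\le v$ and Eve wins $\calL^-(E_n,B,Q)$
  from $(s,v')$.
\item Obtain $Z_{n+1}(s)$ by removing from $Z_n(s)$ every $v$ for which there are
  $B$, $Q$ and $v'\in B$ such that $v'\ge v\wedge\one$ and Eve does not win
  $\calL^+(Z_n,B,Q)$ from $(s,v')$.
\end{enumerate}

\begin{lemma}\label{lem:invariant}
The families $E_n$ and $Z_n$ are computable semi-algebraic regions with
$E_n\subseteq W\subseteq Z_n$, and $E_n$ is effective.
\end{lemma}

\begin{proof}
A certificate for the system without scenario $j$ extends to the whole system by
$Y_j=1$. Conversely, a certificate for the whole system remains one when a
coordinate is deleted. This gives the case $n=0$.

Steps (ii) and (iii) preserve upward closure and closure under
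$v\mapsto v\wedge\one$. They are first-order definitions by
Lemma~\ref{lem:local}(a). They preserve the inclusions by Lemma~\ref{lem:sound},
because $W$ is a region.

For an algebraic point $v$ added in step (ii), compute algebraic witnesses
$B,Q,v'$. Follow the program of Lemma~\ref{lem:local}(b) from $(s,v')$, choosing an
algebraic move that witnesses each bet. When the play enters $E_n$, continue with
the certificate supplied by the effectiveness of~$E_n$. Replacing the resulting
$Y$ by $Y\wedge\one$ gives a certificate with $Y(s)\le v$.
\end{proof}

If the algorithm stops, then $W+\eps\one\subseteq Z_n+\eps\one\subseteq E_n$, as
required. It remains to prove that it stops.

\section{Termination of the algorithm}\label{sec:term}

Assume, for a contradiction, that the loop never stops. Define
\[
E(s)=\overline{\textstyle\bigcup_nE_n(s)},\qquad
Z(s)=\textstyle\bigcap_n\overline{Z_n(s)},\qquad
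F(s)=\R^k\setminus\operatorname{int}E(s).
\]
The families $E$ and $Z$ are closed regions. Each $F(s)$ is nonempty, closed and
downward closed.

\begin{lemma}\label{lem:limit}\hfill
\begin{enumerate}[label=(\alph*),nosep]
\item For each $\zeta>0$, we have $E+\zeta\one\subseteq E_n$ and
  $Z_n+\zeta\one\subseteq Z$ for all large~$n$.
\item There are $s$ and $z\in Z(s)$ with $z+2\eta\one\in F(s)$.
\item If $z\in Z(s)$, $y\in F(s)$ and $y>z+\eta\one$, then $y\le\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The open sets $\{x\mid \exists v\in E_n(s).\ v<x+\zeta\one\}$ increase with $n$ and
cover the compact set $E(s)\cap[0,1]^k$, so one of them covers it. The compact sets
$\overline{Z_n(s)}\cap[0,1]^k$ decrease to a subset of the open set
$\{x\mid\exists v\in Z(s).\ v<x+\zeta\one\}$, so they are eventually contained in it.
Both inclusions extend beyond $[0,1]^k$ by the closure properties of regions.

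(b) Otherwise $Z+2\eta\one\subseteq E$, and (a) with $\zeta=\eta/2$ shows that the
loop stops.

(c) Choose $z'\in Z_0(s)$ with $y>z'+\eta\one$. Suppose $y_j>1$. The point with
$j$-th coordinate $1$ and other coordinates $z'_{-j}+\eta\one$ is in $E_0(s)$ and
lies strictly below~$y$. So $y$ is interior to $E(s)$, a contradiction.
\end{proof}

\subsection{A contact point}\label{sec:contact}

We now find a point $z$ of $Z$ and a higher point $y$ of $F$ with the following
property. After rescaling the coordinates and moving $z$ to $y$, the region $Z$
fits inside $E$. It meets the boundary of $E$ only at $y$, and near $y$ a quadric
passes between the two boundaries.

\begin{proposition}\label{prop:contact}
There are a state $s_*$, points $z\in Z(s_*)\cap[0,1]^k$ and $y\in F(s_*)$ with $y>z$,
a diagonal matrix $\Lambda$ with positive diagonal, a set $C\subseteq S$, a polynomial
$q$ of degree at most $2$ with $q(0)=0$ and $\nabla q(0)>0$, and numbers $c,R>0$, such
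that the functions $\delta_s(w)=\dist(y+\Lambda w,F(s))$ satisfy:
\begin{enumerate}[label=(\roman*),nosep]
\item if $s\in C$, $|w|\le R$ and $z+w\in Z(s)$, then $q(w)\ge4c|w|^2$;
\item if $s\in C$ and $|w|\le R$, then $\delta_s(w)\ge q(w)$;
\item if $z+w\in Z(s)$, and $s\notin C$ or $w\ne0$, then $\delta_s(w)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a contact with a positive normal.}
Let $\varphi(r)=r+2\eta-\eta/(1+r)$. On $\R_+$ we have $\varphi'>0$, $\varphi''<0$ and
$r+\eta\le\varphi(r)<r+2\eta$. We apply $\varphi$ to vectors coordinatewise. The set
$Z'(s)=\varphi(Z(s))$ is the upward closure of the compact set
$K(s)=\varphi(Z(s)\cap[0,1]^k)$. Put
\[
G=\{y-u\mid s\in S,\ y\in F(s),\ u\in Z'(s)\}.
\]
Since $F(s)$ is downward closed, we get the same set if $u$ ranges over $K(s)$. Hence
$G$ is closed. By Lemma~\ref{lem:limit}(b), $G$ contains a vector $b>0$. By
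Lemma~\ref{lem:limit}(c), every such vector is at most~$\one$. So the product
$\prod_jb_j$ attains its maximum over $\{b\in G\mid b>0\}$, at some $b^*>0$.

The open set $\{b>0\mid\prod_jb_j>\prod_jb_j^*\}$ is disjoint from~$G$. Its boundary is
smooth, with a positive inward normal at~$b^*$. It therefore contains an open ball
of centre $b^*+2p^*$ and radius $2|p^*|$, for some $p^*>0$. Consequently $b^*$ is the
unique point of $G$ nearest to $b^\circ=b^*+p^*$.

A \emph{parameter} is a pair $(D,b)$, where $D$ is a diagonal matrix with positive
diagonal and $b\in\R^k$. We view it as a point of $\R^{2k}$. A \emph{contact} for
$(D,b)$ is a triple $(s,u,y)$, with $u\in Z'(s)$ and $y\in F(s)$, that minimises the
norm of
\[
p=Du+b-y
\]
among all such triples. Again, restricting $u$ to $K(s)$ does not change the set of
vectors $Du+b-y$. That set is thus closed, and it varies continuously with $(D,b)$
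in the Hausdorff distance. For $(I,b^\circ)$ it equals $b^\circ-G$, whose unique
shortest vector is~$p^*$. So contacts exist, and their vectors $p$ tend to $p^*$ as
$(D,b)$ tends to $(I,b^\circ)$.

Choose a bounded open neighbourhood $\Pi$ of $(I,b^\circ)$ on which the entries of $D$
are less than $\sqrt2$ and every contact has $p^*/2<p<2p^*$. For parameters in $\Pi$,
\begin{equation}\label{eq:minimal}
\text{in every contact $(s,u,y)$, the point $u$ is minimal in $Z'(s)$,}
\end{equation}
since lowering $u$ slightly would shorten the positive vector~$p$. In particular
$u\in K(s)$. Hence $y-u=(D-I)u+b-p$ tends to $b^*$ as $(D,b)$ tends to $(I,b^\circ)$.
After shrinking $\Pi$, every contact also has $y>u$.

\smallskip
\emph{Step 2: a generic contact.}
For each parameter in $\Pi$ select one contact, and put
\[
m=y+\tfrac12p,\qquad m'=u-\tfrac14Dp.
\]
Consider two parameters, indexed by $1$ and $2$, whose selected contacts have the
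same state. The minimality of $|p_1|$ gives $|p_1+y_1-y_2|\ge|p_1|$ and
$|p_1+D_1(u_2-u_1)|\ge|p_1|$. Expanding the squares,
\[
p_1\cdot(y_1-y_2)\ge-\tfrac12|y_1-y_2|^2,\qquad
D_1p_1\cdot(u_1-u_2)\le|u_1-u_2|^2 .
\]
Adding the same inequalities with the indices exchanged, we obtain
\[
(m_1-m_2)\cdot(y_1-y_2)\ge\tfrac12|y_1-y_2|^2,\qquad
(m_1'-m_2')\cdot(u_1-u_2)\ge\tfrac12|u_1-u_2|^2 .
\]
So $|y_1-y_2|\le2|m_1-m_2|$ and $|u_1-u_2|\le2|m_1'-m_2'|$.

For a fixed state, $y$, $u$, $p=2(m-y)$ and $Dp=4(u-m')$ are thus Lipschitz functions of
$(m,m')$. They are bounded, and $p>p^*/2$. Hence $D$, whose entries are $(Dp)_j/p_j$,
and $b=y+p-Du$ are Lipschitz functions of $(m,m')$ as well.

Let $\mathcal N\subseteq\R^k$ be the null set of points excluded by
Lemma~\ref{lem:generic} for the family $(F(s))_s$. The parameters with
$m\in\mathcal N$ form a finite union of Lipschitz images of subsets of
$\mathcal N\times\R^k$. This is a null set in $\R^{2k}$, so it does not cover~$\Pi$.
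Fix a parameter $(D,b)\in\Pi$ whose selected contact $(s_*,u,y)$ has
$m\notin\mathcal N$. Write $u=\varphi(z)$. Then $z\in Z(s_*)\cap[0,1]^k$ and $y>u>z$.

\smallskip
\emph{Step 3: the quadric.}
Let
\[
g_s(x)=\dist(m+x,F(s))-\tfrac12|p|,\qquad
\psi(w)=D\bigl(\varphi(z+w)-\varphi(z)\bigr),
\]
and let $\Lambda$ be the derivative of $\psi$ at~$0$. Then
$\psi_j(w)=\Lambda_{jj}w_j-\kappa_jw_j^2+o(w_j^2)$ with $\kappa_j>0$. If $z+w\in Z(s)$, the
point $D\varphi(z+w)+b=m+\frac12p+\psi(w)$ is at distance at least $|p|$ from~$F(s)$. The
triangle inequality gives
\begin{equation}\label{eq:sandwich}
g_s(\psi(w))\ge0\ \text{ if }z+w\in Z(s),\qquad\text{and}\qquad
\delta_s(w)\ge g_s(\Lambda w)\ \text{ for all }w .
\end{equation}
Let $C=\{s\mid g_s(0)=0\}$. Since $y\in F(s_*)$, we have
$g_{s_*}(x)\le|\frac12p+x|-\frac12|p|$. Together with \eqref{eq:sandwich}, this shows that
$s_*\in C$. By the choice of $m$, and since $p\ne0$, the functions $g_s$ with $s\in C$ have
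a common expansion $T$ at~$0$. The upper bound on $g_{s_*}$ is an equality at $0$, so
$\nabla T(0)=\nu$, where $\nu=p/|p|>0$. For $s\in C$ we get
\[
g_s(\Lambda w)=T(\Lambda w)+o(|w|^2),\qquad
g_s(\psi(w))=T(\Lambda w)-\sum_j\nu_j\kappa_jw_j^2+o(|w|^2).
\]
Put $c=\frac16\min_j\nu_j\kappa_j$ and $q(w)=T(\Lambda w)-c|w|^2$. Then $q(0)=0$ and
$\nabla q(0)=\Lambda\nu>0$. By \eqref{eq:sandwich}, properties (i) and (ii) hold for small
enough~$R$.

For (iii), let $z+w\in Z(s)$. If $w=0$ and $s\notin C$, then \eqref{eq:sandwich} gives
$\delta_s(0)\ge g_s(0)>0$. If $w\neq0$, strict concavity shows that the point
$\bar u=u+D^{-1}\Lambda w$ lies above $\varphi(z+w)$ and differs from it. So $\bar u$ is a
non-minimal point of $Z'(s)$. By \eqref{eq:minimal}, the point
$D\bar u+b=y+p+\Lambda w$ is at distance greater than $|p|$ from $F(s)$. Hence
$\delta_s(w)>0$.
\end{proof}

\subsection{Transferring a strategy between the local games}

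We use the objects given by Proposition~\ref{prop:contact}. Eve must win every
optimistic game from a budget just above $z$, or the algorithm would have removed
that budget. We turn one of her winning strategies into a winning strategy for a
pessimistic game, from a budget just below~$y$. Define
\[
q_+(w)=q(w)-3c|w|^2,\qquad q_-(w)=q(w)-c|w|^2 .
\]

\paragraph{Choice of the constants.}
Consider the pairs $(t,w)$ such that $z+w\in Z(t)$ and $|w|_\infty\le4$, and such that
$t\notin C$ or $|w|\ge R/4$. They form a compact set. By (iii), there is $\mu>0$ such that
$\delta_t(w)\ge2\mu$ on this set.

For $w^+,w^-\in[-\rho,\rho]^k$, let $M=M(w^+,w^-)$ be the diagonal matrix with entries
\[
M_{jj}=\partial_jq_+(w^+)\big/\partial_jq_-(w^-).
\]
Since $\nabla q(0)>0$, this matrix tends to the identity, uniformly, as $\rho\to0$. Fix
$\rho\in(0,1)$ so small that $M$ always has a positive diagonal and the following hold.
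\begin{enumerate}[label=(P\arabic*)]
\item $z+\rho\one\le y-\rho\Lambda\one$.
\item $q_-(w^-+Md)-q_-(w^-)\ge q_+(w^++d)-q_+(w^+)$ for all $d\in\R^k$.
\item If $|d|_\infty\le2$, then $u^+=w^++d$ and $u^-=w^-+Md$ satisfy $|u^+-u^-|\le R/2$
  and $|\delta_t(u^+)-\delta_t(u^-)|\le\mu/2$ for all~$t$.
\end{enumerate}
In (P2), the terms linear in $d$ agree by the definition of~$M$. The difference of
the quadratic terms is a quadratic form that tends to $2c|d|^2$ as $M$ tends to the
identity, so it is nonnegative for small~$\rho$. Property (P3) holds for small $\rho$
because the $\delta_t$ are Lipschitz.

Put $\theta=c\rho^2/3$, and fix $n$ so large that the following hold.
\begin{enumerate}[label=(P\arabic*),start=4]
\item If $\delta_t(w)\ge\min(\mu/2,\theta)$, then $y+\Lambda w\in E_n(t)$.
\item If $z+w\in Z_n(t)$ and $|w|_\infty\le3$, then either $\delta_t(w)\ge\mu$, or else
  $t\in C$, $|w|\le R/2$ and $q_+(w)\ge c|w|^2-\theta$.
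\end{enumerate}
Both follow from Lemma~\ref{lem:limit}(a) with $\zeta$ small. In (P4), the point
$y+\Lambda w-\zeta\one$ is outside $F(t)$, hence in $E(t)$. In (P5), we have
$z+w+\zeta\one\in Z(t)$. If $t\in C$ and $|w|\le R/2$, apply (i) to $w+\zeta\one$. Otherwise
$(t,w+\zeta\one)$ is in the compact set that defines~$\mu$. In both cases uniform
continuity gives the bound at~$w$.

\paragraph{The two games.}
Define boxes and polynomials by
\begin{align*}
B^+&=z+[-\rho,\rho]^k, & Q^+(z+w)&=q_+(w),\\
B^-&=y+\Lambda[-\rho,\rho]^k, & Q^-(y+\Lambda w)&=q_-(w).
\end{align*}
By (P1), $B^-\subseteq\R_+^k$. Write $\calL^+$ for $\calL^+(Z_n,B^+,Q^+)$ and $\calL^-$ for
$\calL^-(E_n,B^-,Q^-)$. Choose $\tau\in(0,\rho)$ such that
$q_-(-\tau\one)\ge q_+(\tau\one)-\theta$.

\begin{lemma}\label{lem:transfer}
If Eve wins $\calL^+$ from $(s_*,z+\tau\one)$, then she wins $\calL^-$ from
$(s_*,y-\tau\Lambda\one)$.
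\end{lemma}

\begin{proof}
Fix a winning strategy in $\calL^+$. Its bets are at least $-2$ in every coordinate,
since they lead from $B^+$ into $\R_+^k$. We may also assume that they are at most~$2$.
Indeed, $\Delta\wedge2\cdot\one$ is a bet whenever $\Delta$ is. A successor budget changed
by this truncation is outside $B^+$ before and after the change. It stays in the
region $Z_n$, because its changed coordinates are still at least~$1$. So Eve still wins
at once at that successor.

While playing $\calL^-$, Eve maintains a play of $\calL^+$ that follows this strategy and
has the same states. Write the two budgets as $y+\Lambda w^-$ and $z+w^+$. She preserves
the invariant
\begin{equation}\label{eq:inv}
q_-(w^-)\ge q_+(w^+)-\theta ,
\end{equation}
which holds initially by the choice of~$\tau$.

In each round, Adam first jumps in $\calL^-$, which does not decrease $q_-(w^-)$. Eve's
strategy jumps in $\calL^+$, which does not increase $q_+(w^+)$. So \eqref{eq:inv} holds for
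the points $w^\pm$ reached by the jumps. Let $\Delta$ be the bet of her strategy in
$\calL^+$, and let $M=M(w^+,w^-)$. In $\calL^-$ she plays $\Lambda M\Delta$, which is a bet.
When Adam chooses $t$, she copies this choice into $\calL^+$. The new budgets are
$z+u^+$ and $y+\Lambda u^-$, where
\[
u^+=w^++\Delta(t),\qquad u^-=w^-+M\Delta(t).
\]
By (P2), these satisfy \eqref{eq:inv}. Since her strategy in $\calL^+$ is winning,
$z+u^+\in Z_n(t)$. So (P5) applies to $u^+$, and there are two cases.
\begin{itemize}
\item Suppose $\delta_t(u^+)\ge\mu$. Then $\delta_t(u^-)\ge\mu/2$ by (P3), and Eve wins
  $\calL^-$ at once by (P4).
\item Suppose $t\in C$, $|u^+|\le R/2$ and $q_+(u^+)\ge c|u^+|^2-\theta$. Then $|u^-|\le R$ by
  (P3). By (ii) and \eqref{eq:inv},
  \[
  \delta_t(u^-)\ \ge\ q_-(u^-)+c|u^-|^2\ \ge\ c|u^+|^2+c|u^-|^2-2\theta .
  \]
  If $u^+$ or $u^-$ is outside $[-\rho,\rho]^k$, this is at least $c\rho^2-2\theta=\theta$, and
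  Eve wins $\calL^-$ at once by (P4). Otherwise both budgets are in their boxes, and
  either Eve wins $\calL^-$ at once or both games continue.
\end{itemize}
So Eve never loses $\calL^-$ in finite time. If the play is infinite, so is the simulated
play of $\calL^+$, and she wins the latter. The payoff vector is then at most
$z+\rho\one$. By (P1) it is at most the lower corner of~$B^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
The point $z$ is in the closure of the upward-closed set $Z_{n+1}(s_*)$, so
$z+\tau\one\in Z_{n+1}(s_*)$. This point was not removed in step (iii) of the algorithm,
so Eve wins $\calL^+$ from $(s_*,z+\tau\one)$. By Lemma~\ref{lem:transfer} and step (ii),
$y-\tau\Lambda\one\in E_{n+1}(s_*)$. Then $y$ is interior to $E(s_*)$, which contradicts
$y\in F(s_*)$. The loop therefore stops, and Lemma~\ref{lem:invariant} completes the proof.
\end{proof}

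\section{Applications to equilibria}\label{sec:appl}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build the system and the function $\Gamma$ of Proposition~\ref{prop:encode}. Compute a
region $E$ by Theorem~\ref{thm:region}, with precision $\eps/8$. The number
$\gamma=\inf_{v\in E(s_0)}\Gamma(v)$ is first-order definable.

For every profile $\sigma$, Theorem~\ref{thm:correct}(b) gives
$\val(\sigma,s_0)+\frac\eps8\one\in W(s_0)$. Hence $\val(\sigma,s_0)+\frac\eps4\one\in E(s_0)$,
and so $\gamma\le\dfc^*+\eps/2$. Compute an algebraic point $v\in E(s_0)$ and a rational $d$
with $\Gamma(v)\le d\le\gamma+\eps/2$. Since $E$ is effective, we obtain a program for a
certificate $(\sigma,Y)$ with $Y(s_0)\le v$. By Theorem~\ref{thm:correct}(a) and the
monotonicity of $\Gamma$, we have $\dfc(\sigma)\le\Gamma(v)\le d\le\dfc^*+\eps$.
\end{proof}

\begin{corollary}
For $\omega$-regular concurrent stochastic games with rational payoff bounds:
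\begin{enumerate}[label=(\alph*),nosep]
\item given rationals $a<b$ and the promise that $\dfc^*\le a$ or $\dfc^*\ge b$, one can
  decide which holds;
\item if there is a Nash equilibrium within the bounds, then for every rational
  $\eps>0$ one can synthesise an $\eps$-Nash equilibrium within $\eps$ of the bounds;
\item the instances with $\dfc^*>0$ form a recursively enumerable set.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\eps<b-a$ and test whether $d<b$. In (b), $\dfc^*=0$. For (c), try
$\eps=1,\frac12,\frac14,\dots$ until $d>\eps$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:main} remains true under any combination of the following changes:
\begin{enumerate}[label=(\alph*),nosep]
\item profiles are required to be pure;
\item each transition also emits a public signal from a finite set, with rational
  probabilities, and strategies read the signals (this includes visible actions);
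\item a family of coalitions containing all singletons is given, and $\best_A$ is the
  supremum of the payoff of $A$ over the joint, possibly correlated, deviations of
  the coalitions in the family that contain~$A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only Proposition~\ref{prop:encode} changes. For (a), restrict $X(s)$ to tuples of Dirac
distributions. For (b), store the last signal in the state. For (c), use one deviation
scenario for each coalition and each of its members $A$. Its options are the joint
actions of the coalition, and its payoff is~$f_A$.
\end{proof}

\section{Conclusion}

\paragraph{Summary of the results.}
The suspect game extends to randomised strategies and stochastic transitions once
suspicion is measured by real budgets. For finite games with $\omega$-regular payoffs,
its winning region can be approximated to any precision. The undecidability of
constrained Nash equilibria in this model therefore disappears as soon as an error is
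tolerated, even with invisible actions. The termination proof uses little about the
set of bets beyond its closure under decreasing and under rescaling each coordinate.
In particular it needs no convexity, which is why independent randomisation and pure
strategies cause no additional difficulty.

\paragraph{Discussion of the hypotheses.}
Termination is proved by contradiction, through Alexandrov's theorem, and gives no
complexity bound. The complexity of the problem is left open.

Our profiles depend only on public information. A deviator gains nothing by
remembering her own actions, since the supermartingale argument of
Theorem~\ref{thm:correct}(a) applies to such deviations too. We do not treat equilibria
whose \emph{prescribed} strategies use private recollections of past actions.

Finally, $\omega$-regularity is used to remove the dependence on prefixes and to solve the
local games. An extension to mean payoffs would need a counterpart of
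Lemma~\ref{lem:local}. Subgame-perfect equilibria are not covered either. They require an
upper bound on the budgets after every history, and the large translation used in
Proposition~\ref{prop:contact} does not preserve such a bound.

\end{document}
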